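# A Short Proof of Uniform Approximation by General Takagi–Sugeno Fuzzy Systems with Linear Rule Consequent

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of Ying's theorem that multi-input single-output Takagi–Sugeno fuzzy systems with linear rule consequent uniformly approximate every continuous function on a compact domain. The membership shapes, the T-norms and the defuzzifier exponent are arbitrary, provided that each fuzzy set vanishes outside its two adjacent grid intervals and that some rule fires at every input. Each rule is assigned the midrange of the target function on the rule's region. One inequality then gives both universal approximation and a stronger form of Ying's bound on the number of rules, for any number of inputs. The proof uses neither the Weierstrass theorem, nor derivatives, nor an extension of the function beyond its domain. The underlying averaging principle is known. The simplification is that a single construction proves both the qualitative and the quantitative statement.**

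## I. Introduction

A Takagi–Sugeno (TS) fuzzy system attaches a linear function of the inputs to each of its rules and returns a weighted mean of these functions [8]. Whoever uses such a system as a controller or a model faces two questions. Can it reproduce a given continuous function to a given accuracy? If so, how many rules are enough?

The first question has been answered for many configurations. Wang and Mendel [9] used the Stone–Weierstrass theorem, and Buckley [1] treated polynomial consequents. Ying [10] answered both questions for general multi-input single-output (MISO) TS systems with linear consequents. He approximates the target by a polynomial, builds the rules from that polynomial, and estimates the error by binomial expansion. His bound on the number of rules is worked out for two inputs. Zeng, Zhang and Xu [11] later gave conditions in terms of derivatives, under further assumptions on the fuzzy sets.

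The simplest earlier argument known to us is local averaging. Each rule is given a sample of the target, usually at a grid node, and uniform continuity shows that the rules firing at a point all have nearly the right value. Versions of this idea appear in Kosko [4], Castro [2], Nguyen *et al.* [5], Zeng and Singh [12], [13], and Perfilieva [6]. The grid-node construction is recounted in [7]. This is the closest earlier work, and we take the averaging principle from it.

In this paper the sample is replaced by the *midrange*, the mean of the maximum and the minimum, which is the classical best constant approximation. With this choice, all three theorems of [10] follow from one inequality, on any compact domain. The gain over local averaging concerns the complete result, including the bound on the number of rules. For the qualitative assertion alone, our proof is about as short as local averaging, and we do not claim that it is shorter.

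Section III contains the whole proof. Sections IV and V, which the proof does not need, compare the arguments and examine how conservative the bounds are.

## II. Configuration of the General MISO TS Fuzzy Systems

After scaling, the input $x=(x_1,\dots,x_r)$ ranges over a nonempty compact set $K\subseteq[-1,1]^r$. We write $\|f\|=\sup_{x\in K}|f(x)|$ for functions and $|x|_\infty=\max_i|x_i|$ for vectors.

Fix $n\ge1$. Input $x_i$ has $2n+1$ fuzzy sets $A_{i,j}$, $-n\le j\le n$. The membership function $\mu_{i,j}:[-1,1]\to[0,1]$ is continuous on

$$I_j=\{t\in[-1,1]:|t-j/n|\le 1/n\}$$

and zero elsewhere. Its shape is otherwise free. For each $p\in\{-n,\dots,n\}^r$ there is a rule

$$\text{IF }x_1\text{ is }A_{1,p_1}\text{ AND}\cdots\text{AND }x_r\text{ is }A_{r,p_r}\text{ THEN }L_p(x)=a_{0,p}+\sum_{i=1}^r a_{i,p}x_i,$$

so there are $(2n+1)^r$ rules.

The strength $\mu_p(x)$ of rule $p$ is obtained by combining the numbers $\mu_{i,p_i}(x_i)$ with any mixture of T-norms. The rule *fires* at $x$ if $\mu_p(x)>0$. A T-norm vanishes when either argument does, so rule $p$ can fire only in its *region*

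$$K_p=K\cap(I_{p_1}\times\cdots\times I_{p_r}).$$

The generalized defuzzifier [3] gives the output

$$F_n(x)=\frac{\sum_p\mu_p(x)^\alpha L_p(x)}{\sum_p\mu_p(x)^\alpha},\qquad 0\le\alpha<\infty, \tag{1}$$

where the sums run over the rules that fire at $x$. For $\alpha=\infty$, the output is the arithmetic mean of $L_p(x)$ over the strongest rules. In every case, *the output is a weighted mean of the consequents of the rules that fire.* A choice of membership functions, T-norms and $\alpha$ is called *admissible* if some rule fires at every $x\in K$.

These are the systems of [10], with three conventions made explicit.

1. A fuzzy set defined over $I_j$ is zero outside $I_j$, so bell-shaped sets are truncated. The proof in [10] uses this locality in its inequality (2). Without it, all memberships could equal 1, and $F_n$ would be linear.
2. A rule that does not fire has weight zero even when $\alpha=0$. Otherwise $F_n$ would again be linear.
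3. Some rule fires at each input. Otherwise (1) is undefined.

## III. The General MISO TS Fuzzy Systems as Universal Approximators

Let $G:K\to\mathbb R$ be continuous. We choose the consequents

$$L_p(x)\equiv\tfrac12\Big(\max_{K_p}G+\min_{K_p}G\Big). \tag{2}$$

If $K_p$ is empty, the rule never fires and we set $L_p\equiv0$. Put

$$\omega_n=\max\{G(u)-G(v):u,v\in K,\ |u-v|_\infty\le2/n\}.$$

**Theorem 1:** For every $n$ and every admissible configuration, the system with consequents (2) satisfies

$$\|F_n-G\|\le\omega_n/2.$$

*Proof:* Suppose that rule $p$ fires at $x\in K$. Then $x\in K_p$, so $G(x)$ lies in the interval $[\min_{K_p}G,\max_{K_p}G]$. This interval has midpoint $L_p$ and length at most $\omega_n$. Hence the consequent of every rule that fires is within $\omega_n/2$ of $G(x)$, and so is their weighted mean $F_n(x)$. ∎

**Theorem 2 (Universal Approximation Theorem):** For every continuous $G$ on $K$ and every $\varepsilon>0$ there is an $n^*$ such that, for all $n>n^*$ and all admissible configurations, the system with consequents (2) satisfies $\|F_n-G\|<\varepsilon$.

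*Proof:* By Theorem 1 it suffices that $\omega_n\to0$, which is the uniform continuity of $G$. For completeness, let $u_n,v_n$ attain $\omega_n$. By compactness, along a subsequence both converge to the same point of $K$, so $\omega_n\to0$ along that subsequence. Since $\omega_n$ is nonincreasing, the whole sequence tends to zero. ∎

For a polynomial $P(x)=\sum_d\beta_dx_1^{d_1}\cdots x_r^{d_r}$, put

$$\Lambda(P)=\sum_d(d_1+\cdots+d_r)\,|\beta_d|.$$

**Theorem 3 (Sufficient Conditions):** Let $G$ be continuous on $K$, and let $P$ be a polynomial with $\|G-P\|\le\varepsilon_1<\varepsilon$. For every admissible configuration, the system with consequents (2) satisfies $\|F_n-G\|<\varepsilon$ whenever

$$n>\frac{\Lambda(P)}{\varepsilon-\varepsilon_1}. \tag{3}$$

*Proof:* On $[-1,1]^r$, a monomial of degree $k$ is a product of $k$ factors in $[-1,1]$. Change these factors one at a time from their values at $u$ to their values at $v$. Each change moves the product by at most $|u-v|_\infty$. Summing over the monomials gives

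$$|P(u)-P(v)|\le\Lambda(P)\,|u-v|_\infty,\qquad u,v\in[-1,1]^r. \tag{4}$$

Thus $\omega_n\le2\varepsilon_1+2\Lambda(P)/n<2\varepsilon$, and Theorem 1 applies. ∎

These statements contain those of [10]. Its Theorem 2 is Theorem 2 above, and its Theorem 1 is the case in which $G$ is a polynomial. Its Theorem 3 assumes $r=2$ and

$$n>\frac{|\beta_{1,0}|+|\beta_{0,1}|+\sum_{d_1,d_2}|\beta_{d_1,d_2}|\,(2^{d_1+d_2}-1)}{\varepsilon-\varepsilon_1}. \tag{5}$$

Since $k\le2^k-1$ for all integers $k\ge0$, every $n$ satisfying (5) satisfies (3).

*Remark:* The consequents (2) have zero slopes, which the configuration permits. The particular consequents of [10] are handled just as quickly. Write $P=\ell+Q$, where $\ell$ collects the terms of degree at most one. Those consequents are $L_p(x)=\ell(x)+Q(p/n)$. Where rule $p$ fires, (4) gives

$$|L_p(x)-P(x)|=|Q(p/n)-Q(x)|\le\Lambda(Q)/n.$$

Averaging yields $\|F_n-G\|\le\varepsilon_1+\Lambda(Q)/n$. So (3) suffices for that system too, even with the linear coefficients left out.

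## IV. Discussion

Compared with [10], the proof omits the Weierstrass theorem, the preliminary pointwise limit and the binomial expansions. The polynomial in Theorem 3 serves only to estimate the error. The system itself depends on $G$ and not on $P$.

To compare with local averaging, consider the three natural ways to sample.

- Sampling $G$ at the node $p/n$ requires the node to lie in $K$. On a general compact domain, $G$ must first be extended.
- Sampling $P$ at the node gives the bound on the number of rules. Universal approximation then requires the Weierstrass theorem or a second construction.
- Sampling $G$ at an arbitrary point of $K_p$ gives universal approximation, but loses a factor of two that (5) cannot absorb. For $G=x_1^2$ on $[-1,1]^2$, a sample can differ from $G$ by $4/n-4/n^2$ on its region, whereas (5) allows only $3/n$.

The midrange avoids all three complications.

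The only analytic fact used is uniform continuity, and Theorem 2 implies it in turn. With triangular memberships $\max(0,1-|nt-j|)$, product AND and $\alpha=1$, the denominator of (1) equals 1. Then $F_n$ is Lipschitz, and a uniform limit of Lipschitz functions is uniformly continuous.

The averaging step also loses nothing when the consequents have to work for all admissible configurations.

**Proposition:** Fix $n$, a continuous $G$ on $K$, and any linear consequents $L_p$. The maximum of $\|F_n-G\|$ over all admissible configurations equals

$$\max_{p:\,K_p\ne\emptyset}\ \max_{x\in K_p}|L_p(x)-G(x)|. \tag{6}$$

*Proof:* Averaging shows that (6) is an upper bound. Let $p$ and $z\in K_p$ attain (6). Use product AND, and for $t\in I_j$ define

$$\mu_{i,j}(t)=\begin{cases}1,&j=p_i,\\ |t-z_i|/2,&j\ne p_i.\end{cases}$$

At $t\ne z_i$, every $j$ with $t\in I_j$ has positive membership. At $t=z_i$, exactly one index does, namely $p_i$. Hence the configuration is admissible, only rule $p$ fires at $z$, and $F_n(z)=L_p(z)$. ∎

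Consequently, some choice of consequents achieves error below $\varepsilon$ for all admissible configurations if and only if $G$ has a linear approximation with error below $\varepsilon$ on each nonempty region. A particular configuration may need fewer rules.

## V. Numerical Example

*Example:* As in [10], let $G(x)=e^{x_1+x_2}$ on $K=[-\frac12,\frac12]^2$, with grid spacing $1/n$. Which $n$ permit a choice of consequents with error below $0.2$, or below $0.1$, for all admissible configurations?

*Solution:* Put $s=x_1+x_2$. The cubic used in [10] is

$$P=\tfrac{191}{192}+s+\tfrac{13}{24}s^2+\tfrac16s^3,$$

with $\varepsilon_1=0.071$. Here $\Lambda(P)=31/3$, so (3) holds for $n\ge81$ and $n\ge357$, respectively.

Theorem 1 can also be applied directly. For $n\ge2$ we have $\omega_n=e-e^{1-4/n}$, so $n\ge26$ and $n\ge53$ suffice.

The Proposition gives the exact answer. Consider a rectangle on which $s$ ranges over $[c-h,c+h]$. The least error of a linear approximation to $G$ on it equals that for $e^s$ on this interval. Indeed, linear functions of $s$ give one inequality, and restriction to the rising diagonal gives the other.

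For a convex function on an interval, the least error is half the largest gap between the chord and the graph. Lowering the chord by that amount attains it. Conversely, a line with error $\delta$ is within $\delta$ of both the chord and the graph. The least error on the rectangle is therefore $e^cE(h)$, where

$$E(h)=\tfrac12(\cosh h-m+m\ln m),\qquad m=\frac{\sinh h}{h}.$$

This error cannot decrease when the interval is enlarged or moved to the right. There are four cases.

- For $n=1,2$, one region is all of $K$, and the worst error is $E(1)\approx0.279$.
- For $n=3$, each side of a region lies in $[-\frac12,0]$, $[-\frac13,\frac13]$ or $[0,\frac12]$. The worst error is the largest of $E(\frac23)\approx0.117$, $e^{1/4}E(\frac7{12})\approx0.113$ and $e^{1/2}E(\frac12)\approx0.106$, attained at $p=(0,0)$.
- For $n=4$, every range of $s$ has length at most 1. The worst error is $e^{1/2}E(\frac12)\approx0.106$, attained at $p=(1,1)$.
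- For $n\ge5$, every range of $s$ has length at most $\frac45$, so the error is at most $e^{3/5}E(\frac25)\approx0.074$.

Hence the exact conditions are $n\ge3$ and $n\ge5$. The table lists $n$, with the number of rules $(2n+1)^2$ in parentheses.

| Method | $\varepsilon=0.2$ | $\varepsilon=0.1$ |
|---|---|---|
| Best values reported in [10] | 154 (95 481) | 404 (654 481) |
| Theorem 3 with the cubic | 81 (26 569) | 357 (511 225) |
| Theorem 1 | 26 (2809) | 53 (11 449) |
| Exact, with best linear consequents | 3 (49) | 5 (121) |

## VI. Conclusions

For TS fuzzy systems whose fuzzy sets are supported on adjacent grid intervals, and in which some rule always fires, midrange consequents give error at most $\omega_n/2$. Universal approximation follows because $\omega_n\to0$. A stronger form of Ying's sufficient condition, valid for any number of inputs, follows from an elementary estimate of the same quantity. The proof uses only two properties of the system: each rule fires locally, and the output is a weighted mean.
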